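# Finite-sample inference on stationary panels costs one trend per unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample inference for panel regressions usually rests on a symmetry of the errors, such as the local exchangeability of Spector, Barber and Candès (2025), which already fails for autoregressive errors. We determine what is possible when clusters are independent and their errors are only stationary. First, adding an explicit term to the usual cluster-robust interval gives finite-sample coverage with no symmetry, mixing or moment condition. If the regression includes unit-specific linear trends, this term is asymptotically negligible for sub-Gaussian errors and balanced, low-leverage designs. Second, the trends cannot be avoided. Every procedure that is invariant to the unit fixed effects and valid under stationarity is also valid under arbitrary unit trends. At Gaussian errors, it is therefore no more powerful than generalized least squares with such trends. Third, in balanced designs with $M$ clusters of bounded size and $T$ periods, non-invariant procedures escape this price when the spread of the fixed effects is $o(\sqrt{M/T})$, and pay it in full when the spread is of larger order. For difference-in-differences with uncorrelated errors and equally long pre- and post-periods, the price is a factor of about two in length. With only two periods, no valid invariant test has power above its level.

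## 1 Introduction

### 1.1 Setting

For units $i\in[N]$ and times $t\in[T]$, we observe

$$Y_{it}=Z_{it}\beta^\star+X_{it}^\top\gamma+a_i+\epsilon_{it}.\tag{1.1}$$

The covariate of interest $Z$ and the controls $X$ are fixed, and the controls may include time dummies. The coefficients $\gamma$ and the fixed effects $a\in\mathbb R^N$ are unknown. The units are partitioned into known clusters $C_1,\dots,C_M$, with $M\ge2$.

Serial correlation is a central obstacle to inference on $\beta^\star$ (Bertrand et al., 2004). Cluster-robust standard errors (Liang and Zeger, 1986; Arellano, 1987) address it asymptotically. The mosaic intervals of Spector, Barber and Candès (2025) are valid in finite samples if each cluster of errors is invariant under a known involution. Their default involution swaps adjacent time points, and they note that AR(1) errors are not invariant under it. They also ask whether other invariances could shorten their intervals, and list the need for cluster-by-cluster estimation as a weakness.

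We study invariance under time shifts, which allows every stationary pattern of serial dependence.

**Assumption ST (stationarity).** The clusters $\epsilon_{C_1},\dots,\epsilon_{C_M}$ are independent, and for each $m$,
$$(\epsilon_{C_m,1},\dots,\epsilon_{C_m,T-1})\overset d=(\epsilon_{C_m,2},\dots,\epsilon_{C_m,T}).$$

We call a procedure *valid under ST* if, at the given design, its error guarantee holds for all $\beta^\star,\gamma,a$ and all error laws satisfying ST.

**Notation.** We treat $N\times T$ matrices as vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $r\in\{0,1\}$, let $\mathcal P_r$ be the space of matrices whose rows are polynomials in $t$ of degree at most $r$. Thus $\mathcal P_0$ contains the unit effects, and $\mathcal P_1$ adds unit-specific linear trends. Given a fixed positive definite working covariance $\Omega$, put $\|x\|_\Omega^2=\langle x,\Omega^{-1}x\rangle$ and

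$$\sigma_r^{-1}=\min_{\gamma,\ f\in\mathcal P_r}\|Z-X\gamma-f\|_\Omega .\tag{1.2}$$

If $\operatorname{Cov}(\epsilon)=\Omega$, then $\sigma_0$ is the standard deviation of the fixed-effects generalized least squares (GLS) estimator, and $\sigma_1\ge\sigma_0$ is its standard deviation once unit trends are added. The choice $\Omega=I$ gives ordinary least squares. We write $\phi,\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_u=\Phi^{-1}(1-u)$.

### 1.2 Contribution

**Contribution 1: coverage under stationarity alone.** Under a rank condition on the design, we construct closed-form intervals $\mathrm{CI}_0$ and $\mathrm{CI}_1$ that are valid under ST (Theorem 3.3). The interval $\mathrm{CI}_r$ is the cluster-robust interval from the pooled regression that controls for $\mathcal P_r$, widened by an observable correction. No cluster-by-cluster fit is needed.

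For sub-Gaussian errors and balanced, low-leverage designs, $\mathrm{CI}_1$ is asymptotically equivalent to the uncorrected interval, even if stationarity fails. The same holds for $\mathrm{CI}_0$ when the fixed effects are not too dispersed (Theorem 3.4). The number of periods and the cluster sizes may grow.

**Contribution 2: the exact price.** A procedure that is invariant to the fixed effects is valid under ST if and only if it is valid for all errors with stationary increments (Theorem 4.1). Such errors may contain arbitrary unit trends. As a result, the efficiency bound for finite-sample valid, invariant inference at Gaussian errors is $\sigma_1$ rather than $\sigma_0$ (Theorem 4.2). Under the conditions above, $\mathrm{CI}_1$ attains this bound when $\Omega$ is correctly specified.

We also treat procedures that are not invariant. Let the fixed effects range over an interval of length $A$, in a balanced design with bounded cluster sizes. The bound is then $\sigma_0$ if $A\ll\sqrt{M/T}$ and $\sigma_1$ if $A\gg\sqrt{M/T}$ (Theorem 4.3).

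### 1.3 Practical implications

Consider difference-in-differences with time effects, one unit per cluster and $\operatorname{Cov}(\epsilon)=\Omega=I$. A fraction $\varpi$ of the units is untreated for $T_0$ periods and then treated for $T_1=T-T_0$ periods. The other units are never treated. Appendix C.3 shows that

$$\sigma_0^{2}=\frac{T}{N\varpi(1-\varpi)T_0T_1},\qquad \frac{\sigma_1}{\sigma_0}=\Big(1-\frac{3T_0T_1}{T^2-1}\Big)^{-1/2}.\tag{1.3}$$

For $T_0=T_1$ the ratio is $2\sqrt{(T^2-1)/(T^2-4)}$. Finite-sample protection against all stationary errors thus roughly doubles the length of the interval, even if the errors happen to be i.i.d. Gaussian. For $T=2$ the ratio is infinite, so invariant finite-sample inference needs an assumption beyond stationarity.

In long panels, this price is smaller than that of local exchangeability. The default mosaic estimator uses only differences within pairs of adjacent periods. Its variance in this design is at least $2/\{N\varpi(1-\varpi)\}$, which is of order $T\sigma_1^2$ when $T_0\asymp T_1$ and $T\ge3$.

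These comparisons concern first-order length. Our constants are not optimized, and our intervals will be very conservative, or infinite, when there are few clusters.

### 1.4 Additional related literature

First, the closest work is Spector et al. (2025). From it we take the goal of combining finite-sample validity under an invariance with asymptotic validity without it. Other finite-sample methods assume Gaussian cluster-level estimates (Ibragimov and Müller, 2010), symmetric blocks of errors (Halkiewicz, 2026), or exchangeability across units (Guo et al., 2026; Liu and Xu, 2026). The method of Chernozhukov et al. (2021) is exact under exchangeability and approximate under stationarity with mixing. Shift tests (Harris, 2020; Yuan and Shou, 2024) need only stationarity, but they concern the independence of two series.

Second, Romano and Wolf (2000) showed that finite-sample validity is compatible with asymptotic efficiency for a mean with known bounded support. See Austern and Mackey (2022) and Ramdas and Martinez-Taboada (2026) for later constructions under boundedness or tail assumptions. Without restrictions, nontrivial inference on a mean is impossible (Bahadur and Savage, 1956). Efron (1969) showed that symmetry can replace tail assumptions for self-normalized sums. Proposition 3.2 shows that stationarity can also do so.

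Third, it is known that stationary and integrated series are nearly indistinguishable in finite samples (Blough, 1992; Faust, 1996). Pötscher and Preinerstorfer (2018) analyze related obstructions to size control in time series regression. Theorem 4.1 is a non-Gaussian panel version of this idea. Our contribution is to show that the obstruction does not average out over independent clusters, and that to first order it is the only one.

## 2 Stationarity and other invariance assumptions

We also use a weaker assumption.

**Assumption SI (stationary increments).** The clusters are independent, and for each $m$ the increments $\Delta_t=\epsilon_{C_m,t+1}-\epsilon_{C_m,t}$ satisfy $(\Delta_1,\dots,\Delta_{T-2})\overset d=(\Delta_2,\dots,\Delta_{T-1})$.

Adding a fixed element of $\mathcal P_0$ preserves ST, and adding a fixed element of $\mathcal P_1$ preserves SI. Both assumptions allow arbitrary dependence among the units of a cluster, different laws in different clusters, and infinite moments. Our coverage results also hold if the assumption is true only conditionally on a latent variable, since coverage probabilities can be averaged.

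Assumption ST neither implies nor follows from the mosaic assumptions. Local exchangeability lets the law change from one pair of periods to the next, which ST forbids. Conversely, take a centered stationary AR(1) series with coefficient $\rho\in(0,1)$ and third moment $\mu_3\neq0$. Then $\mathbb E[\epsilon_t^2\epsilon_{t+1}]=\rho\mu_3$ and $\mathbb E[\epsilon_t\epsilon_{t+1}^2]=\rho^2\mu_3$. This series violates all three mosaic invariances: symmetry, time reversal and local exchangeability.

The next example shows why existing intervals need a correction.

**Example 2.1 (a sawtooth).** Let $T=2$ and $Z_i=(0,1)$, with one unit per cluster and no controls. Draw $\epsilon_{i1}$ uniformly from $[0,A)$ and set $\epsilon_{i2}=(\epsilon_{i1}+1)\bmod A$. These errors are bounded and satisfy ST, and subtracting $A/2$ centers them. With probability at least $1-N/A$, every unit has $Y_{i2}-Y_{i1}=\beta^\star+1$. The cluster-robust interval is then the single point $\beta^\star+1$. So is the mosaic interval, if $N$ is large enough for it to be bounded. Letting $A\to\infty$ drives the coverage of both to zero.

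## 3 Inference under stationarity

Throughout this section, fix $r\in\{0,1\}$.

### 3.1 Splitting a contrast into shifted pairs

Time shifts do not form a group on a finite panel, so the usual permutation argument does not apply. Instead, we write each cluster's score as an average of differences between identically distributed variables.

For $\ell\in[T-1]$, define $D_\ell:\mathbb R^T\to\mathbb R^{T-\ell}$ by $(D_\ell y)_t=y_{t+\ell}-y_t$. Let $J$ be the identity if $r=0$, and the map that subtracts a vector's mean if $r=1$. Put
$$H_r=\frac1T\sum_{\ell=1}^{T-1}D_\ell^\top JD_\ell .$$

**Lemma 3.1.** The kernel of $H_r$ consists of the polynomials of degree at most $r$. All other eigenvalues lie in $[2/3,1]$.

For $r=0$, this is the familiar fact that the within estimator pools differences at all lags (Griliches and Hausman, 1986). For $r=1$, the bound being free of $T$ is what lets us handle long panels.

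Let $c\perp\mathcal P_r$ have rows $c_i$. Set $g_{i\ell}=JD_\ell H_r^+c_i$, where $H_r^+$ is the pseudoinverse. For a matrix $e$, define
$$U_{m\ell}(e)=\sum_{i\in C_m}\sum_{t=1}^{T-\ell}g_{i\ell,t}\,e_{i,t+\ell},\qquad V_{m\ell}(e)=\sum_{i\in C_m}\sum_{t=1}^{T-\ell}g_{i\ell,t}\,e_{it}.$$
Lemma 3.1 gives $c_i=T^{-1}\sum_\ell D_\ell^\top g_{i\ell}$. Since $\|D_\ell\|_{\rm op}\le2$, we obtain

$$\langle c_{C_m},e_{C_m}\rangle=\frac1T\sum_{\ell=1}^{T-1}\{U_{m\ell}(e)-V_{m\ell}(e)\},\qquad \|g_{i\ell}\|\le3\|c_i\|.\tag{3.1}$$

The functionals $U_{m\ell}$ and $V_{m\ell}$ apply the same weights to two windows of equal length. They therefore have the same law if $e$ satisfies ST. For $r=1$, each $g_{i\ell}$ sums to zero, so they depend only on increments and SI suffices.

### 3.2 Key technical ingredient: a self-normalized tail bound

Let $\pi_r$ be the matrix with entries $t^r$. Let $\tau_k(e)$ be the mean (if $r=0$) or the least squares slope (if $r=1$) of the average series in cluster $k$. Define

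$$s_c(e)=\Big(\sum_m\langle c_{C_m},e_{C_m}\rangle^2\Big)^{1/2},\qquad B^0_c(e)=2\max_{m,\ell}\max\{|U_{m\ell}(e)|,|V_{m\ell}(e)|\},$$
$$B_c(e)=\max_{k\in[M]}B_c^0\big(e-\tau_k(e)\pi_r\big).$$

Here $s_c$ is the cluster-robust standard error, while $B_c$ is on the scale of a single cluster's score. Both are seminorms. They vanish on *common polynomials*, meaning elements of $\mathcal P_r$ with identical rows. For $r=1$ they also vanish on $\mathcal P_0$. For $0<\eta\le u\le1/2$, define the seminorm

$$\mathcal N_c^{u,\eta}(e)=z_u\,s_c(e)+K_{u,\eta}\,B_c(e),\qquad K_{u,\eta}=4z_u^2+4\log(1/\eta)+13 .$$

**Proposition 3.2.** Let $c\perp\mathcal P_r$ be fixed. Suppose $e$ satisfies ST if $r=0$, or SI if $r=1$. Then
$$\mathbb P\big(\langle c,e\rangle>\mathcal N_c^{u,\eta}(e)\big)\le u+3\eta .$$

The leading coefficient is the exact Gaussian quantile, and the bound involves no unknown moments. In a Bahadur–Savage construction, a rare unseen value can offset an arbitrarily large bias. Equality in law of $U_{m\ell}$ and $V_{m\ell}$ prevents this: unseen values can hide a bias only of the order of the largest value that was observed.

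### 3.3 Confidence intervals

Call the design *$r$-regular* if $\sigma_r<\infty$ and every combination of controls lying in $\mathcal P_r$ is a common polynomial. This permits a full set of time dummies. Fix $\alpha\in(0,1)$ and a tuning parameter $\zeta\in(0,1/2]$, for example $\zeta=1/M$.

1. *Pooled fit.* Put $W_1=\sigma_r(Z-X\gamma^\circ)$, where $\gamma^\circ$ is a minimizer in (1.2). For any $W$, let $\tilde W$ be its residual after projection onto $\mathcal P_r$ in the norm $\|\cdot\|_\Omega$. Choose combinations $W_2,\dots,W_p$ of the controls so that $\tilde W_2,\dots,\tilde W_p$ form an $\Omega$-orthonormal basis of the residualized controls. Then $Q_j=\Omega^{-1}\tilde W_j$ satisfies $Q_j\perp\mathcal P_r$ and $\langle Q_j,W_k\rangle=\mathbb 1\{j=k\}$ for $j,k\in[p]$. Set
$$\hat\beta=\sigma_r\langle Q_1,Y\rangle,\qquad \hat e=Y-\sum_{j=1}^p\langle Q_j,Y\rangle W_j .$$
Thus $\hat\beta$ is the GLS estimator controlling for $\mathcal P_r$, and $\widehat{\rm se}=\sigma_rs_{Q_1}(\hat e)$ is its usual cluster-robust standard error. Unit effects and trends are *not* removed from $\hat e$.

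2. *Error budget.* Let $u=\alpha(1-\zeta)/2$, $\eta_0=\alpha\zeta/12$ and $\eta_1=\alpha\zeta/(32p)$. Write $\mathcal N_0=\mathcal N_{Q_1}^{u,\eta_0}$ and $\mathcal N_j=\mathcal N_{Q_j}^{\eta_1,\eta_1}$ for $j\in[p]$.

3. *Design constants.* For a seminorm $F$, let $\lambda(F)=\max_{\|x\|=1}F(\sum_kx_kW_k)$. If $\mathcal N_j=zs_c+KB_c$, set $\lambda_j=z\lambda(s_c)+K\lambda(B_c)$. Here $\lambda(s_c)$ is a singular value and $\lambda(B_c)$ is a maximum of finitely many Euclidean norms. Put $\Lambda=(\sum_{j=1}^p\lambda_j^2)^{1/2}$.

4. *Interval.* If $\Lambda\ge1$, set $\mathrm{CI}_r=\mathbb R$. Otherwise,

$$\mathrm{CI}_r=[\hat\beta-\sigma_r\hat w,\ \hat\beta+\sigma_r\hat w],\qquad \hat w=\mathcal N_0(\hat e)+\frac{\lambda_0}{1-\Lambda}\Big(\sum_{j=1}^p\mathcal N_j(\hat e)^2\Big)^{1/2}.\tag{3.2}$$

The second term of $\hat w$ accounts for using residuals in place of errors. Neither interval depends on $\gamma$, and $\mathrm{CI}_1$ does not depend on $a$.

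**Theorem 3.3 (finite-sample validity).** Suppose the design is $r$-regular, and the errors satisfy ST if $r=0$, or SI if $r=1$. Then $\beta^\star$ lies below $\mathrm{CI}_r$ with probability at most $\alpha/2$, and above it with probability at most $\alpha/2$. In particular, both intervals are valid under ST.

### 3.4 Length, and robustness to nonstationarity

Consider a sequence of panels with $M\to\infty$ and $\alpha$ fixed. All other quantities may change with $M$. Let $n_m=|C_m|$, and measure leverage by
$$h=\max_m\max\Big\{\max_j\|(Q_j)_{C_m}\|^2,\ \max_{\|x\|=1}\Big\|\sum_jx_j(W_j)_{C_m}\Big\|^2\Big\}.$$

**Assumption G (growth conditions).** The following hold for a constant $C$.

1. The clusters are independent, $\mathbb E\epsilon=0$, and $\mathbb E\exp\langle x,\epsilon\rangle\le \exp(C\|x\|^2)$ for all $x$. Also, $v^2:=\operatorname{Var}\langle Q_1,\epsilon\rangle\ge1/C$.
2. The eigenvalues of $\Omega$ lie in $[1/C,C]$, and $\max_mn_m\le C\min_mn_m$.
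3. The design is $r$-regular, and $hp\log^3(pMT)\to0$.
4. The tuning parameter satisfies $1/M\le\zeta\to0$.

**Theorem 3.4 (asymptotic equivalence).** Suppose Assumption G holds. If $r=0$, suppose also that $\max_ia_i-\min_ia_i\le A$, where $A\sqrt{hT\max_mn_m}\,\log(1/\zeta)\to0$. Then, uniformly over $\beta^\star$, $\gamma$ and the permitted $a$,
$$\frac{\hat\beta-\beta^\star}{\sigma_rv}\overset d\to N(0,1),\qquad \frac{\hat w}{v}\overset p\to z_{\alpha/2},\qquad \frac{\widehat{\rm se}}{\sigma_rv}\overset p\to1 .$$
Hence $\mathrm{CI}_r$ is asymptotically equivalent to $\hat\beta\pm z_{\alpha/2}\widehat{\rm se}$, and its coverage tends to $1-\alpha$ whether or not the errors are stationary. If $\operatorname{Cov}(\epsilon)=\Omega$, then $v=1$.

## 4 The price of finite-sample validity

Model (1.1) contains no unit trends, yet $\mathrm{CI}_1$ controls for them. We now show that this is necessary. Call a procedure *invariant* if its output is unchanged when an element of $\mathcal P_0$ is added to $Y$. Procedures based on the within transformation or on first differences are invariant. So are mosaic procedures with unit fixed effects.

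**Theorem 4.1 (stationarity cannot exclude trends).** For every measurable invariant $\varphi:\mathbb R^{N\times T}\to[0,1]$ and every fixed matrix $\mu$,
$$\sup_{\epsilon\text{ satisfying ST}}\mathbb E\varphi(\mu+\epsilon)=\sup_{\epsilon\text{ satisfying SI}}\mathbb E\varphi(\mu+\epsilon).$$
Thus an invariant test or confidence set is valid under ST if and only if it is valid under SI. If $\sigma_1=\infty$, as happens whenever $T=2$, then under ST a valid invariant $1-\alpha$ confidence set contains each $b\in\mathbb R$ with probability at least $1-\alpha$.

The next bound is quantitative and does not require invariance. For $r\in\{0,1\}$, use a minimizer in (1.2) to write

$$Z=X\gamma^\circ+f^\circ+\tilde Z,\qquad f^\circ\in\mathcal P_r,\qquad \Theta_r=\sum_{i=1}^N|f^\circ_{iT}-f^\circ_{i1}|.\tag{4.1}$$

Note that $\|\tilde Z\|_\Omega=1/\sigma_r$ and $\Theta_0=0$.

**Theorem 4.2 (finite-sample power bound).** Let $\varphi$ be a level-$\alpha$ test of $\beta^\star=b$ that is valid under ST. Suppose the true errors are $N(0,\Omega)$ and satisfy ST. Fix $r\in\{0,1\}$ and $A>0$, and suppose $\omega:=|\beta^\star-b|\Theta_r/A<1-\alpha$. Then
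$$\frac1{A^N}\int_{[0,A]^N}\mathbb E_{\beta^\star,\gamma,a}[\varphi(Y)]\,da\ \le\ \Phi\Big(\frac{|\beta^\star-b|}{\sigma_r}-z_{\alpha+\omega}\Big).$$
If $\varphi$ is invariant, its power is at most $\Phi(|\beta^\star-b|/\sigma_1-z_\alpha)$ for every $a$.

The test may be designed with knowledge of $\Omega$. Together with Section 3, this yields matching upper and lower bounds.

**Theorem 4.3 (efficiency bound).** Consider a sequence of panels with $M\to\infty$, whose errors are $N(0,\Omega)$ and satisfy ST. Suppose the cluster sizes are bounded and the eigenvalues of $\Omega$ are bounded away from $0$ and $\infty$. For both values of $r$, suppose the design is $r$-regular, $h=O(1/M)$ and $p\log^3(pMT)=o(M)$. Fix $\beta^\star$ and $\gamma$, let $a$ range over $[0,A]^N$, and set
$$r=0\quad\text{if }A\sqrt{T/M}\to0,\qquad\qquad r=1\quad\text{if }A\sqrt{T/M}\to\infty .$$

(a) Every $1-\alpha/2$ lower confidence bound $\underline\beta$ that is valid under ST satisfies, for each $x>0$,
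$$\limsup_{M\to\infty}\ \inf_a\ \mathbb P_a(\underline\beta>\beta^\star-x\sigma_r)\le\Phi(x-z_{\alpha/2}).$$

(b) If a $1-\alpha$ confidence interval is valid under ST and $\sup_a\mathbb P_a(\text{length}>\kappa\sigma_r)\to0$ for a constant $\kappa$, then $\kappa\ge2z_{\alpha/2}$.

(c) The interval $\mathrm{CI}_r$ attains both bounds uniformly in $a$. Its lower endpoint achieves equality in (a), and its length divided by $\sigma_r$ tends to $2z_{\alpha/2}$ in probability. Here we take $\zeta=1/M$ if $r=1$, and $\zeta=\min\{1/2,\max(1/M,A\sqrt{T/M})\}$ if $r=0$.

**Remark 4.4.** Part (b) concerns lengths that are bounded with probability tending to one. An interval whose length stays random in the limit can have smaller expected length at a favored parameter value (Pratt, 1961), and we claim no optimality for expected length. Part (a) has no such restriction.

## 5 Discussion

Stationarity of independent clusters is enough for finite-sample inference in panel regression. Under the conditions of Theorem 4.3, its first-order cost for invariant procedures equals the cost of fitting one linear trend per unit. Several questions remain open.

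- *Constants.* Interval (3.2) shows that the efficiency bound is attainable. A sharper calibration is needed for applications with a few dozen clusters.
- *Estimated weights.* Validity holds for every fixed $\Omega$, but optimality requires $\Omega$ to be correct up to scale. We have not analyzed feasible GLS.
- *The critical window.* Theorem 4.3 does not give the optimal power when $A\asymp\sqrt{M/T}$.
- *Non-Gaussian efficiency.* The lower bounds are evaluated at Gaussian errors. Nonlinear scores may do better at other laws, although Theorem 4.1 still applies to invariant procedures.

## References

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23.

Arellano, M. (1987). Computing robust standard errors for within-groups estimators. *Oxford Bull. Econ. Statist.* 49.

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

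Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bertrand, M., Duflo, E. and Mullainathan, S. (2004). How much should we trust differences-in-differences estimates? *Quart. J. Econ.* 119.

Blough, S. R. (1992). The relationship between power and level for generic unit root tests in finite samples. *J. Appl. Econometrics* 7.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *J. Amer. Statist. Assoc.* 116.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. *Econometric Theory* 12.

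Griliches, Z. and Hausman, J. A. (1986). Errors in variables in panel data. *J. Econometrics* 31.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econ. Statist.* 28.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Liu, Z. and Xu, Y. (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

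Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.

Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *J. Econometrics* 207.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* 82.

Spector, A., Barber, R. F. and Candès, E. (2025). Mosaic inference on panel data. arXiv:2506.03599.

Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biology* 22.

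## A Proofs for finite-sample validity results

### A.1 Proof of Proposition 3.2

We use two lemmas. The first is a quantile inequality of the type used by Komlós et al. (1975). We need explicit constants, so we prove it in Appendix C.2.

**Lemma A.1.** Let $S$ be a sum of independent variables with values in $[-b,b]$, and let $\sigma^2=\operatorname{Var}S$. For every $z\ge0$,
$$\mathbb P\big(S-\mathbb ES>z\sigma+(4z^2+12)b\big)\le\bar\Phi(z).$$

The second lemma replaces the known bound $b$ by an observed maximum.

**Lemma A.2.** Let $(\xi_m,R_m)$, $m\in[M]$, be independent pairs with $|\xi_m|\le R_m<\infty$ and

$$\mathbb E[\xi_m\mathbb 1\{R_m\le b\}]\le b\,\mathbb P(R_m>b)\quad\text{for all }b\ge0.\tag{A.1}$$

Put $s^2=\sum_m\xi_m^2$ and $B=\max_mR_m$. For $0<\eta\le u\le1/2$,
$$\mathbb P\Big(\sum_m\xi_m>z_us+K_{u,\eta}B\Big)\le u+2\eta .$$

*Proof.* Write $z=z_u$ and $L=\log(1/\eta)$. Then $0\le z\le\sqrt{2L}$.

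**Step 1: removing ties.** Add an independent uniform variable on $[0,\varepsilon]$ to each $R_m$. Conditioning on the added variable shows that (A.1) is preserved, and $B$ increases by at most $\varepsilon$. Letting $\varepsilon\downarrow0$ at the end, we may assume that each $R_m$ has a continuous law. Then $F(b)=\prod_m\mathbb P(R_m\le b)$ is the continuous distribution function of $B$, so $\mathbb P(F(B)<\eta)=\eta$.

**Step 2: conditioning on the maximum.** Condition on the index $j$ attaining the maximum and on $(\xi_j,R_j)$. Suppose that $R_j=b$ satisfies $F(b)\ge\eta$. The remaining pairs are independent, and pair $m$ has its original law conditioned on $R_m\le b$. Write $\mathbb E'$ for this conditional expectation, and let $y_m=1/\mathbb P(R_m\le b)\ge1$. By (A.1) and $|\xi_m|\le b$,
$$\mathbb E'\xi_m\le b\min(1,y_m-1)\le b\log_2y_m .$$
Summing over $m\ne j$ gives
$$\mathbb E'\sum_{m\ne j}\xi_m\le b\log_2\frac1{F(b)}\le1.45\,Lb .$$

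**Step 3: the variance.** Let $\nu^2=\sum_{m\ne j}\mathbb E'\xi_m^2$, which bounds the conditional variance of $\sum_{m\ne j}\xi_m$. Independent nonnegative variables $\chi_m$ satisfy
$$\mathbb P\Big(\sum_m(\chi_m-\mathbb E\chi_m)<-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_m\mathbb E\chi_m^2}\Big)$$
(Maurer, 2003). Apply this to $\chi_m=\xi_m^2$, noting that $\sum_{m\ne j}\mathbb E'\xi_m^4\le b^2\nu^2$. With conditional probability at least $1-\eta$, we get $s^2\ge\nu^2-b\nu\sqrt{2L}$. This implies $\nu\le s+b\sqrt{2L}$.

**Step 4: conclusion.** Apply Lemma A.1 to $\sum_{m\neq j}\xi_m$, and use $\xi_j\le b$. With conditional probability at least $1-u-\eta$,
$$\sum_m\xi_m\le b+1.45Lb+z\big(s+b\sqrt{2L}\big)+(4z^2+12)b\le zs+K_{u,\eta}b .$$
Adding the probability $\eta$ from Step 1 completes the proof. ∎

*Proof of Proposition 3.2.* We first prove the bound with $B_c^0$ in place of $B_c$. Let $\xi_m=\langle c_{C_m},e_{C_m}\rangle$ and $R_m=2\max_\ell\max(|U_{m\ell}|,|V_{m\ell}|)$. These pairs are independent, and $|\xi_m|\le R_m$ by (3.1).

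Fix $b\ge0$, let $\psi$ be the projection of $\mathbb R$ onto $[-b/2,b/2]$, and put
$$\xi_m^b=\frac1T\sum_\ell\{\psi(U_{m\ell})-\psi(V_{m\ell})\}.$$
Since $U_{m\ell}\overset d=V_{m\ell}$, we have $\mathbb E\xi^b_m=0$. Also $|\xi_m^b|\le b$, and $\xi_m^b=\xi_m$ when $R_m\le b$. Therefore
$$\mathbb E[\xi_m\mathbb 1\{R_m\le b\}]=-\mathbb E[\xi^b_m\mathbb 1\{R_m>b\}]\le b\,\mathbb P(R_m>b).$$
Lemma A.2 now gives

$$\mathbb P\big(\langle c,e\rangle>z_us_c(e)+K_{u,\eta}B_c^0(e)\big)\le u+2\eta.\tag{A.2}$$

Next, let $\tau_0$ be a median of the average of the laws of $\tau_1(e),\dots,\tau_M(e)$. These variables are independent. By the AM–GM inequality, the probability that all exceed $\tau_0$ is at most $2^{-M}$, and likewise that all fall below it. Outside these two events, convexity of $\tau\mapsto B_c^0(e-\tau\pi_r)$ gives
$$B^0_c(e-\tau_0\pi_r)\le B_c(e).$$

The number $\tau_0$ is deterministic, so $e-\tau_0\pi_r$ satisfies the same assumption as $e$. It also has the same cluster scores. Applying (A.2) to it proves the proposition when $2^{1-M}\le\eta$.

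In the remaining case, $M<1+\log_2(1/\eta)\le K_{u,\eta}$. Then (3.1) gives $\langle c,e\rangle\le MB_c(e)\le\mathcal N_c^{u,\eta}(e)$ deterministically. ∎

### A.2 Proof of Theorem 3.3

By regularity, $Z\beta^\star+X\gamma=\sum_j\theta_jW_j+f$, where $\theta_1=\beta^\star/\sigma_r$ and $f$ is a common polynomial. Put $e=\epsilon+a+f$, viewing $a$ as an element of $\mathcal P_0$. This matrix satisfies the hypothesis of Proposition 3.2. With $\delta_j=\langle Q_j,e\rangle=\langle Q_j,\epsilon\rangle$, we have

$$\hat\beta-\beta^\star=\sigma_r\delta_1,\qquad e=\hat e+\sum_j\delta_jW_j,\qquad |\mathcal N_j(e)-\mathcal N_j(\hat e)|\le\lambda_j\|\delta\|\quad(0\le j\le p).\tag{A.3}$$

We may assume $\Lambda<1$. Apply Proposition 3.2 to each of $\pm Q_j$. With probability at least $1-8p\eta_1=1-\alpha\zeta/4$, we have $|\delta_j|\le\mathcal N_j(e)$ for all $j\in[p]$. On this event, (A.3) and the triangle inequality give
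$$\|\delta\|\le\Big(\sum_{j=1}^p\mathcal N_j(\hat e)^2\Big)^{1/2}+\Lambda\|\delta\|.$$
Hence $\mathcal N_0(e)\le\mathcal N_0(\hat e)+\lambda_0\|\delta\|\le\hat w$ on the same event. One more application of the proposition yields
$$\mathbb P(\delta_1>\hat w)\le u+3\eta_0+\alpha\zeta/4=\alpha/2 .$$
The same argument applies to $-\delta_1$. ∎

## B Proofs for length and optimality results

### B.1 Proof of Theorem 3.4

Write $L=\log(pMT)$, and let $C$ change from line to line. We keep the notation of Appendix A.2. No bound below depends on $\beta^\star$ or $\gamma$, and $a$ enters only through $A$ when $r=0$. Assumption G gives
$$\|Q_j\|\le C,\qquad K_{u,\eta_0}\le C\log(1/\zeta)\le CL,\qquad K_{\eta_1,\eta_1}\le CL,\qquad z_{\eta_1}\le C\sqrt L .$$

**Step 1: the functionals defining $B_{Q_j}$.** Let $q\in\mathbb R^T$ have entries $1$ if $r=0$, and $t-(T+1)/2$ if $r=1$. The linear functional $\tau_k$ has Euclidean norm $1/(\sqrt{n_k}\|q\|)$.

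For $c=Q_j$, (3.1) shows that $U_{m\ell}$ has norm at most $3\sqrt h$. Also $|U_{m\ell}(\pi_r)|\le3\sqrt{hn_m}\|q\|$. For $r=1$, this last bound uses that each $g_{i\ell}$ sums to zero.

Since the cluster sizes are comparable, the functional $e\mapsto U_{m\ell}(e-\tau_k(e)\pi_r)$ has norm at most $C\sqrt h$. It involves only clusters $m$ and $k$. The same holds for $V_{m\ell}$. There are at most $2pM^2T$ such functionals, so sub-Gaussianity and a union bound give the first of the following bounds:

$$\max_jB_{Q_j}(\epsilon)=O_p(\sqrt{hL}),\qquad \lambda(B_{Q_j})\le Ch,\qquad\lambda(s_{Q_j})\le C\sqrt h.\tag{B.1}$$

The other two follow from the Cauchy–Schwarz inequality.

If $r=1$, then $B_{Q_j}(a)=0$. If $r=0$, subtracting $\min_ia_i$ from $a$ shows that
$$B_{Q_j}(a)\le CA\sqrt{hT\max_mn_m}=o\big(1/\log(1/\zeta)\big).$$
Since $hL^3\to0$, in both cases

$$K_{u,\eta_0}\max_jB_{Q_j}(e)=o_p(1).\tag{B.2}$$

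**Step 2: the effect of estimation.** By (B.1), $\lambda_0\le C\sqrt h$ and $\Lambda\le C\sqrt{phL}\to0$. Sub-Gaussianity gives $\mathbb E\|\delta\|^2\le Cp$ and $\mathbb E\sum_js_{Q_j}(\epsilon)^2\le Cp$. Moreover, $s_{Q_j}(e)=s_{Q_j}(\epsilon)$. Together with (A.3) and (B.2), these facts show that
$$\Big(\sum_{j=1}^p\mathcal N_j(\hat e)^2\Big)^{1/2}=O_p(\sqrt p\,L).$$
The second term of $\hat w$ is therefore $O_p(\sqrt{hp}\,L)=o_p(1)$. Replacing $\hat e$ by $e$ changes $\mathcal N_0$ and $s_{Q_1}$ by $O_p(\sqrt{hp})=o_p(1)$. Using (B.2) again,
$$\hat w=z_us_{Q_1}(\epsilon)+o_p(1),\qquad \widehat{\rm se}/\sigma_r=s_{Q_1}(\epsilon)+o_p(1).$$

**Step 3: the leading term.** The scores $\xi_m=\langle(Q_1)_{C_m},\epsilon_{C_m}\rangle$ are independent and centered, with total variance $v^2\in[1/C,C]$. They satisfy
$$\sum_m\mathbb E\xi_m^4\le C\sum_m\|(Q_1)_{C_m}\|^4\le Ch\to0.$$
Lyapunov's theorem gives $\delta_1/v\to N(0,1)$ in law, and Chebyshev's inequality gives $s_{Q_1}(\epsilon)/v\to1$ in probability. Finally, $z_u\to z_{\alpha/2}$. ∎

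### B.2 Proof of Theorem 4.1

Since ST implies SI, one inequality is immediate. For the other, let $\epsilon$ satisfy SI. Draw $\upsilon_1,\dots,\upsilon_N$ uniformly from $[0,A)$, independently of each other and of $\epsilon$. Define
$$\epsilon'_{it}=(\upsilon_i+\epsilon_{it}-\epsilon_{i1})\bmod A .$$

The clusters of $\epsilon'$ are independent. Given $\epsilon$, each of $\epsilon'_{C_m,1}$ and $\epsilon'_{C_m,2}$ is uniform on $[0,A)^{n_m}$, so each is independent of the increments of $\epsilon$. The window of $\epsilon'_{C_m}$ at times $1,\dots,T-1$ is a function of $(\epsilon'_{C_m,1},\Delta_1,\dots,\Delta_{T-2})$. The window at times $2,\dots,T$ is the same function of $(\epsilon'_{C_m,2},\Delta_2,\dots,\Delta_{T-1})$. By SI, these two arguments have the same law. Hence $\epsilon'$ satisfies ST.

Unless some value $\upsilon_i+\epsilon_{it}-\epsilon_{i1}$ leaves $[0,A)$, we have $\epsilon'-\epsilon\in\mathcal P_0$. By invariance,
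$$|\mathbb E\varphi(\mu+\epsilon')-\mathbb E\varphi(\mu+\epsilon)|\le\sum_i\mathbb E\min\Big\{1,\frac{\max_t\epsilon_{it}-\min_t\epsilon_{it}}A\Big\}.$$
The right side tends to zero as $A\to\infty$, by dominated convergence. This proves the equality.

If $\sigma_1=\infty$, then $Z=X\gamma^\circ+f^\circ$ with $f^\circ\in\mathcal P_1$. For any $b$, the data then also obey (1.1) with coefficient $b$, a different $\gamma$, and errors $\epsilon+(\beta^\star-b)f^\circ$. These errors satisfy SI, so a valid invariant set covers $b$ with probability at least $1-\alpha$. ∎

### B.3 Proof of Theorem 4.2

Let $a$ be uniform on $[0,A]^N$ and independent of $\epsilon$. Put $d=\beta^\star-b$, $Y=Z\beta^\star+X\gamma+a+\epsilon$ and $Y^0=Y-d\tilde Z$.

**Lemma B.1.** The law of $Y^0$ is within total variation distance $|d|\Theta_r/A$ of a law that obeys (1.1) with coefficient $b$ and errors satisfying ST.

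*Proof.* By (4.1),
$$Y^0_{it}=Z_{it}b+X_{it}^\top(\gamma+d\gamma^\circ)+df^\circ_{i1}+\big[a_i+d(f^\circ_{it}-f^\circ_{i1})\big]+\epsilon_{it}.$$
Define $Y^1$ by reducing the bracket modulo $A$. The reduced bracket is a rotation of a circle by a constant step, started from a uniform point. It is therefore stationary. It is also independent across units and independent of $\epsilon$.

Thus $Y^1$ obeys (1.1) with coefficient $b$, fixed effects $df^\circ_{i1}$ and errors satisfying ST. Row $i$ of $Y^1$ differs from row $i$ of $Y^0$ with probability at most $|d|\,|f^\circ_{iT}-f^\circ_{i1}|/A$. Summing over $i$ proves the lemma. ∎

The lemma gives $\mathbb E\varphi(Y^0)\le\alpha+\omega$. Define the randomized test
$$\psi(y)=\mathbb E_a\,\varphi(Z\beta^\star+X\gamma+a-d\tilde Z+y),$$
where the expectation is over $a$ only. Then $\mathbb E\psi(\epsilon)\le\alpha+\omega$ and $\mathbb E\psi(\epsilon+d\tilde Z)=\mathbb E\varphi(Y)$. The Neyman–Pearson lemma for $N(0,\Omega)$ against $N(d\tilde Z,\Omega)$ yields
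$$\mathbb E\varphi(Y)\le\Phi\big(|d|\,\|\tilde Z\|_\Omega-z_{\alpha+\omega}\big),$$
which is the first claim. If $\varphi$ is invariant, its power does not depend on $a$. Taking $r=1$ and $A\to\infty$ gives the second claim. ∎

### B.4 Proof of Theorem 4.3

**Step 1: the coupling error vanishes.** We claim that $\sigma_r\Theta_r/A\to0$. This is immediate for $r=0$.

For $r=1$, each row of $f^\circ$ is affine in $t$, so $\|f_i^\circ\|^2\ge T(f^\circ_{iT}-f^\circ_{i1})^2/12$. By Cauchy–Schwarz, $\Theta_1\le\sqrt{12N/T}\,\|f^\circ\|$. Moreover,
$$\sigma_1\|f^\circ\|=\|W_1-\tilde W_1\|\le\sqrt{Mh}+C=O(1).$$
Since $N=O(M)$, we get $\sigma_1\Theta_1=O(\sqrt{M/T})=o(A)$.

**Step 2: part (a).** Apply Theorem 4.2 at level $\alpha/2$ to the test $\mathbb 1\{\underline\beta>b\}$, with $b=\beta^\star-x\sigma_r$. By Step 1, $\omega\to0$. The infimum over $a$ is at most the average, which proves (a).

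**Step 3: part (b).** Let $P_x$ be the law of $(a,\epsilon')$, where $a$ is uniform on $[0,A]^N$ and, independently, $\epsilon'\sim N(x\sigma_r\tilde Z,\Omega)$. Compute the interval from $Z\beta^\star+X\gamma+a+\epsilon'$. Let $I$ be the set of $x$ such that it contains $\beta^\star+x\sigma_r$.

Fix $R>0$. By Lemma B.1 with $d=-x\sigma_r$, and by Step 1,
$$P_x(x\in I)\ge1-\alpha-o(1)\quad\text{uniformly over }|x|\le R .$$

The variable $G=\langle\sigma_r\tilde Z,\Omega^{-1}\epsilon'\rangle$ is standard normal under $P_0$, and $dP_x/dP_0=\phi(x-G)/\phi(G)$. Let $E$ be the event that $I$ has length at most $\kappa$. By hypothesis, $P_0(E^c)\to0$. Cauchy–Schwarz then gives $P_x(E^c)\le e^{R^2/2}P_0(E^c)^{1/2}\to0$ for $|x|\le R$. Integrating over $x$,
$$2R(1-\alpha)-o(1)\le \mathbb E_{P_0}\Big[\frac{\mathbb 1_E}{\phi(G)}\int_{I\cap[-R,R]}\phi(x-G)\,dx\Big].$$

On $E$, the inner integral is at most $2\Phi(\kappa/2)-1$. When $|G|>R$, it is also at most $\bar\Phi(|G|-R)$. The right side is therefore at most
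$$2R\{2\Phi(\kappa/2)-1\}+2\int_0^\infty\bar\Phi(y)\,dy .$$
Let $M\to\infty$, divide by $2R$, and let $R\to\infty$. This gives $1-\alpha\le2\Phi(\kappa/2)-1$, so $\kappa\ge2z_{\alpha/2}$.

**Step 4: part (c).** Assumption G holds with $v=1$. For $r=0$, the stated choice of $\zeta$ ensures that $A\sqrt{T/M}\log(1/\zeta)\to0$. Theorem 3.3 gives validity. Theorem 3.4 gives $\hat w\to z_{\alpha/2}$ in probability, and
$$\mathbb P_a(\hat\beta-\sigma_r\hat w>\beta^\star-x\sigma_r)=\mathbb P_a(\delta_1>\hat w-x)\to\Phi(x-z_{\alpha/2}),$$
both uniformly in $a$. ∎

## C Technical proofs

### C.1 Proof of Lemma 3.1

We have $y^\top H_0y=T^{-1}\sum_{s<t}(y_t-y_s)^2=\|y-\bar y\mathbf 1\|^2$, which settles $r=0$. Also $0\preceq H_1\preceq H_0$, and $H_1$ annihilates affine sequences. It remains to show that $y^\top H_1y\ge\frac23\|y\|^2$ when $y$ is orthogonal to all affine sequences.

Let $S_\ell=y_1+\dots+y_\ell$. Since $S_T=0$, we have $\mathbf 1^\top D_\ell y=-(S_\ell+S_{T-\ell})$. Pairing the terms $\ell$ and $T-\ell$ gives

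$$\|y\|^2-y^\top H_1y=\frac1T\sum_{\ell=1}^{T-1}\frac{(S_\ell+S_{T-\ell})^2}{T-\ell}=\frac12\sum_{\ell=1}^{T-1}\frac{(S_\ell+S_{T-\ell})^2}{\ell(T-\ell)}\le2\sum_{\ell=1}^{T-1}\frac{S_\ell^2}{\ell(T-\ell)}.\tag{C.1}$$

The last sum is the discrete version of the quadratic form of Anderson and Darling (1952), and it can be diagonalized in the same way. Let $\mathcal K$ be the symmetric matrix with
$$f^\top\mathcal Kf=\sum_{t=1}^{T-1}t(T-t)(f_{t+1}-f_t)^2 .$$
Then $(\mathcal Kf)_t=F(t-1)-F(t)$, where $F(t)=t(T-t)(f_{t+1}-f_t)$ and $F(0)=F(T)=0$. Hence $\mathcal K$ maps $t^k$ to $k(k+1)t^k$ plus a polynomial of lower degree. Being symmetric, it has the orthogonal polynomials on $[T]$ as eigenvectors, with eigenvalues $k(k+1)$ for $k=0,\dots,T-1$.

Our vector $y$ has no component with $k\le1$. Thus $f=\mathcal K^+y$ satisfies $\mathcal Kf=y$ and $f^\top\mathcal Kf\le\|y\|^2/6$. Summing the first $\ell$ coordinates of $\mathcal Kf=y$ gives $S_\ell=-F(\ell)$. Therefore
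$$\sum_{\ell=1}^{T-1}\frac{S_\ell^2}{\ell(T-\ell)}=f^\top\mathcal Kf\le\frac{\|y\|^2}6 .$$
Substituting this into (C.1) completes the proof. ∎

### C.2 Proof of Lemma A.1

The case $\sigma=0$ is trivial. Otherwise put $W=(S-\mathbb ES)/\sigma$, $\delta=2b/\sigma$, $k=2z^2+6$ and $w=z+\delta k$. We must show that $\mathbb P(W>w)\le\bar\Phi(z)$.

We use two standard results. Both concern a sum $S'$ of independent centered variables, each supported in an interval of length $\delta$, with $\operatorname{Var}S'=\nu^2$.

- *Bernstein's inequality* (Boucheron et al., 2013, Theorem 2.10): $\mathbb P(S'>\nu\sqrt{2x}+\delta x/3)\le e^{-x}$.
- *The Berry–Esseen theorem* (Shevtsova, 2010): $\sup_x|\mathbb P(S'\le\nu x)-\Phi(x)|\le0.56\,\delta/\nu$. Here we have bounded the sum of third absolute moments by $\delta\nu^2$.

**Case 1: $\delta k\ge1.44$.** Since $\phi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$,
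$$x:=-\log\bar\Phi(z)\le\log2+z+z^2/2\le(z+1.2)^2/2\le z^2+1.44 .$$
Thus $\sqrt{2x}+\delta x/3\le z+1.2+\delta k/6\le w$, and Bernstein's inequality gives the claim.

**Case 2: $\delta k<1.44$.** We use Cramér's change of measure. Put $\rho=\delta w$. Then $w\le z+1.44$, and
$$\rho\le\frac{0.72(z+1.44)}{z^2+3}\le0.45 .$$

Let $\Psi(t)=\log\mathbb Ee^{tW}$. Under the tilted law $\mathbb P_t$, which has density $e^{tW-\Psi(t)}$, the summands remain independent with the same supports. Hence $|\Psi'''|\le\delta\Psi''$, and so $e^{-\delta t}\le\Psi''(t)\le e^{\delta t}$ for $t\ge0$.

Choose $t=\log(1+\rho)/\delta$, and set $y=t/\sqrt{1+\rho}$ and $\nu^2=\Psi''(t)$. The bounds on $\Psi''$ give
$$\Psi'(t)\le\frac{e^{\delta t}-1}\delta=w,\qquad t\Psi'(t)-\Psi(t)=\int_0^tx\Psi''(x)\,dx\ge\frac{y^2}2,\qquad\nu\ge\frac1{\sqrt{1+\rho}} .$$
With $W'=W-\Psi'(t)$, we obtain
$$\mathbb P(W>w)\le e^{-y^2/2}\,\mathbb E_t\big[e^{-tW'}\mathbb 1\{W'>0\}\big]=e^{-y^2/2}\int_0^\infty te^{-tx}\,\mathbb P_t(0<W'\le x)\,dx .$$

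By the Berry–Esseen theorem, the integral is at most $e^{t^2\nu^2/2}\bar\Phi(t\nu)+1.12\,\delta/\nu$. The function $x\mapsto e^{x^2/2}\bar\Phi(x)$ is decreasing, and $t\nu\ge y$. Therefore
$$\mathbb P(W>w)\le\bar\Phi(y)+2.81\,\delta\sqrt{1+\rho}\;\phi(y).$$
For $y\ge z\ge0$ we have $\bar\Phi(z)\ge\bar\Phi(y)+(y-z)\phi(y)$. It thus suffices to show that $y\ge z+2.81\,\delta\sqrt{1+\rho}$.

The inequalities $\log(1+\rho)\ge\rho/(1+\rho/2)$ and $\sqrt{1+\rho}\le1+\rho/2$ give $y\ge w/(1+\rho/2)^2$. Substituting $w=z+\delta k$ and $\rho=\delta w$, it is enough that
$$k\ge zw(1+\rho/4)+2.81(1+\rho/2)^2\sqrt{1+\rho}.$$
The right side is at most $1.12\,z(z+1.44)+5.1$. This is less than $2z^2+6$ for every $z$, because $0.88z^2-1.6128z+0.9$ has negative discriminant. ∎

### C.3 The difference-in-differences design

Write $Z_{it}=d_ik_t$, where $d_i$ indicates a treated unit and $k_t=\mathbb 1\{t>T_0\}$. The residual of $Z$ on the time effects and $\mathcal P_r$ has entries $(d_i-\varpi)\tilde k_t$, where $\tilde k$ is the residual of $k$ on polynomials of degree at most $r$.

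For $r=0$, we have $\|\tilde k\|^2=T_0T_1/T$. With $\bar t=(T+1)/2$,
$$\sum_t(t-\bar t)k_t=\frac{T_0T_1}2,\qquad\sum_t(t-\bar t)^2=\frac{T(T^2-1)}{12}.$$
Removing the trend therefore multiplies $\|\tilde k\|^2$ by $1-3T_0T_1/(T^2-1)$. This proves (1.3).

At most one of the disjoint pairs of adjacent periods straddles the treatment date. By the Gauss–Markov theorem, any linear unbiased estimator based on within-pair differences has variance at least $2/\{N\varpi(1-\varpi)\}$.

Finally, we may take $(W_1)_{it}=\sigma_r(d_i-\varpi)k_t$. For $W_2,\dots,W_p$, take matrices with identical rows, given by an orthonormal basis of the time contrasts orthogonal to polynomials of degree at most $r$, divided by $\sqrt N$. Suppose $T\ge3$, and $\varpi$ and $T_1/T$ stay away from $0$ and $1$. Then $h=O(1/N)$ and $p\le T$. Theorem 4.3 therefore applies to this design whenever $T\log^3N=o(N)$.
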